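# A short proof of the validity and consistency of the kernel log-rank test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Fernández, Gretton, Rindt and Sejdinovic on the kernel log-rank test of independence. The result comprises the limiting null distribution, the almost sure validity of the Wild Bootstrap, and consistency against every alternative. Our proof evaluates the ordinary log-rank statistic at a Gaussian random weight. A single inequality between real and complex numbers then gives the limit law of both the statistic and its bootstrap version. We use no stochastic integral, V-statistic theory, tightness condition or quoted central limit theorem. The argument needs fewer assumptions on the kernel than the original, and its error bounds do not depend on the distribution of the data.

## 1 Introduction

In a study with right-censoring, some individuals leave before their event time $Z$ is seen, and their departure may depend on their covariates $X$. The classical ways of testing independence of $Z$ and $X$ from such data are the log-rank test [13] and the Cox score test [2], each tuned to one form of dependence. Fernández, Gretton, Rindt and Sejdinovic [7], following the two-sample test of [8], instead maximize a weighted log-rank statistic over the unit ball of a reproducing kernel Hilbert space (RKHS).

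Their main result says that this test is asymptotically valid and consistent. It has four parts [7, Theorems 4.4, 4.7, 5.2 and 5.3 in the arXiv version]. The rescaled statistic has a weighted chi-square limit under the null hypothesis, and it diverges under every alternative. Its Wild Bootstrap version has the same null limit for almost every data sequence, and the bootstrap test has power tending to one.

The original proof is long. The null limit requires double stochastic integrals, the Lenglart–Rebolledo inequality, uniform bounds on the risk process and the theory of degenerate V-statistics. The bootstrap leads to a different V-statistic, so the spectra of two integral operators must be matched, by means of the Efron–Johnstone operators, before a bootstrap theorem for V-statistics applies. Later kernel tests for censored data are also analysed through V-statistics [6, 14], and the general Wild Bootstrap theory of [5] rests on a variant of Rebolledo's central limit theorem.

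In this paper we prove all four parts from one idea. Take as weight a Gaussian process $G$ whose covariance is the kernel. For fixed data, the rescaled log-rank statistic is exactly normal, and its variance is the kernel log-rank statistic. For fixed $G$, it should be nearly normal, with some variance $V$ depending on $G$. Computing its characteristic function in both ways should therefore show that the kernel statistic converges in law to $V$. Lemma 4.2 makes this precise. Since $V$ comes from a sum of squares, the random signs of the bootstrap do not affect it, and there is no second limit to identify.

The closest earlier work, and the simplest approach known to us, is the framework of Fernández and Rivera [9], which also avoids V-statistics. In a separable RKHS it reduces the problem to three conditions: a central limit theorem for each fixed weight, a finite trace, and tightness. Its arXiv version treats the two-sample kernel log-rank test using known results of survival analysis. In comparison, our proof has no tightness step and no finite-dimensional approximation, and it imports nothing from survival analysis.

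Several ingredients are classical. That a failure falls uniformly on the risk set is the idea behind [13, 2, 3], and Li and Small [12] build a martingale analysis of the two-sample log-rank test under randomization. The isometry between an RKHS and a Gaussian space is Loève's [1]. Writing the exponential of a squared norm as a Gaussian Fourier transform is an old device [16], and related uses of Gaussian projections appear in [4]. Lemma B.2 combines McLeish's comparison of $e^{\mathrm ix}$ with $(1+\mathrm ix)e^{-x^2/2}$ [15] and a Lindeberg-type telescoping sum. Lemma B.1 is Cantelli's fourth-moment bound. Lemma B.3 is essentially known [17], and its last step is Gretton's [10].

Section 2 fixes notation and Section 3 introduces the Gaussian weight. Sections 4 and 5 treat the statistic and its bootstrap version. The proofs are in Appendices C and D.

## 2 Notation

**Survival analysis notation.** We work in the model of [7]. The triples $(Z_i,C_i,X_i)$ are independent copies of $(Z,C,X)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^d$. Given $X$, the event time $Z$ and the censoring time $C$ are independent and have continuous distribution functions. We observe $T_i=\min\{Z_i,C_i\}$, $\Delta_i=\mathbf 1\{Z_i\le C_i\}$ and $X_i$, for $i\le n$. The null hypothesis is $H_0:Z\perp X$. Distribution and survival functions are written $F$ and $S$, so that, for example, $S_{Z|x}(t)=\mathbb P(Z>t\mid X=x)$.

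**Risk set notation.** Almost surely the $T_i$ are distinct. Let $\pi(r)$ be the individual with the $r$-th smallest observed time. The set at risk at that time is $R_r=\{\pi(r),\dots,\pi(n)\}$.

## 3 Construction of the test

**Log-rank formulation.** For a weight $\omega:\mathbb R_+\times\mathbb R^d\to\mathbb R$, let $\bar\omega_n(t)$ be the average of $\omega(t,X_j)$ over $\{j:T_j\ge t\}$. Given an RKHS $\mathcal H$ with kernel $\mathfrak K$, put
$$
\mathrm{LR}_n(\omega)=\frac1n\sum_{i=1}^n\Delta_i\big(\omega(T_i,X_i)-\bar\omega_n(T_i)\big),\qquad
\Psi_n=\sup_{\|\omega\|_{\mathcal H}\le1}\mathrm{LR}_n(\omega).
$$
The test rejects for large values of $n\Psi_n^2$. The following is assumed throughout.

**Assumption 3.1.** The kernel $\mathfrak K$ is measurable and bounded. After rescaling, $|\mathfrak K|\le1$.

**A Gaussian weight.** Let $G$ be a centred Gaussian process with covariance $\mathfrak K$, defined on a separate probability space with law $\mathbb P'$ and expectation $\mathbb E'$. A *vector* is an element of $L^2(\mathbb P')$, with inner product $\langle u,v\rangle=\mathbb E'(uv)$ and norm $\|\cdot\|$. The closed span $\mathcal G$ of the vectors $G(t,x)$ consists of jointly Gaussian variables. The map $\mathfrak K((t,x),\cdot)\mapsto G(t,x)$ preserves inner products, so it extends to an isometry of $\mathcal H$ onto $\mathcal G$.

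The symbol $\mathbb E$ never integrates over $G$. If $u$ is a bounded vector depending on the data, then $\mathbb Eu$ is the vector satisfying $\langle\mathbb Eu,v\rangle=\mathbb E\langle u,v\rangle$ for all $v$. For $S_T(t)>0$ let $\bar G(t)=\mathbb E(G(t,X)\mid T\ge t)$, and define
$$
\hat\xi_i=\Delta_i\big(G(T_i,X_i)-\bar G_n(T_i)\big),\qquad
\xi_i=\Delta_i\big(G(T_i,X_i)-\bar G(T_i)\big).
$$
These vectors lie in $\mathcal G$ and have norm at most $2$. The vector $\xi_i$ depends only on the $i$-th observation, and we write $\xi=\xi_1$. By the reproducing property, $\mathrm{LR}_n$ is the inner product with an element of $\mathcal H$ whose image in $\mathcal G$ is $\mathrm{LR}_n(G)$. Hence
$$
\Psi_n=\|\mathrm{LR}_n(G)\|=\Big\|\frac1n\sum_{i=1}^n\hat\xi_i\Big\|.\tag{1}
$$

**The limit law.** The variance estimate for the log-rank statistic with weight $G$, and its population version, are the vectors
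$$
V_n=\frac1n\sum_{i=1}^n\hat\xi_i^{\,2},\qquad V=\mathbb E(\xi^2).
$$
Let $\mathcal L$ be the law of $V$ under $\mathbb P'$, and let $\varphi(s)=\mathbb E'e^{-s^2V/2}$ for $s\ge0$.

**Proposition 3.2.** *Let $c=\mathbb E\|\xi\|^2$. There are at most countably many independent standard normal variables $e_l\in\mathcal G$, and constants $\lambda_l\ge0$ with $\sum_l\lambda_l\le c$, such that*
$$
V=c+\sum_l\lambda_l(e_l^2-1).
$$
*In particular, $V\ge0$.*

Under $H_0$, the centred kernel of [7] is $\bar{\mathfrak K}((t,x),(t',x'))=\langle G(t,x)-\bar G(t),\,G(t',x')-\bar G(t')\rangle$, and
$$
c=\iint\bar{\mathfrak K}((t,x),(t,x))\,S_{C|x}(t)\,dF_Z(t)\,dF_X(x).
$$
Thus $\mathcal L$ has exactly the form asserted in [7, Theorem 4.4].

## 4 Asymptotic Analysis

**Asymptotic null distribution.** Call random vectors $d_1,\dots,d_n$ *balanced* if, for each $r$, there is a random variable $\mathsf h_r$, the history, with two properties:

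1. It determines $d_1,\dots,d_{r-1}$ and a finite list of vectors with sum zero.
2. Given $\mathsf h_r$, the vector $d_r$ is a uniformly chosen entry of that list.

The null hypothesis enters only through the next lemma.

**Lemma 4.1.** *Under $H_0$, the vectors $\hat\xi_{\pi(1)},\dots,\hat\xi_{\pi(n)}$ are balanced.*

The law of the norm of a balanced sum is governed by the sum of the squares.

**Lemma 4.2.** *If $d_1,\dots,d_n\in\mathcal G$ are balanced and $\|d_r\|\le2$, then for all $s\ge0$,*
$$
\Big|\mathbb E\exp\Big(-\frac{s^2}{2n}\Big\|\sum_rd_r\Big\|^2\Big)-\varphi(s)\Big|
\le\frac{s^2}2\,\mathbb E\,\mathbb E'\Big|\frac1n\sum_rd_r^2-V\Big|+\frac{13s^3}{\sqrt n}.
$$

The last ingredient is a law of large numbers, which holds whether or not $H_0$ does.

**Lemma 4.3.** *Let $\delta_n=\big\|\frac1n\sum_i\hat\xi_i-\mathbb E\xi\big\|+\mathbb E'|V_n-V|$. Then $(\mathbb E\delta_n^4)^{1/4}\le80/\sqrt n$, and $\delta_n\to0$ almost surely.*

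**Theorem 4.4.** *Under $H_0$, the statistic $n\Psi_n^2$ converges in distribution to $\mathcal L$. Moreover,*
$$
\big|\mathbb Ee^{-s^2n\Psi_n^2/2}-\varphi(s)\big|\le\frac{40s^2+13s^3}{\sqrt n},\qquad s\ge0.\tag{2}
$$

**Power under alternatives.** A bounded measurable kernel $K$ is *characteristic* if the embedding $\rho\mapsto\int K(x,\cdot)\,d\rho(x)$ is injective on probability measures. The following conditions are those of [7], except that the kernels need not be continuous or vanish at infinity.

**Assumption 4.5.**

(a) For almost every $x$, $S_{C|x}(t)=0$ implies $S_{Z|x}(t)=0$.

(b) $\mathfrak K((t,x),(t',x'))=L(t,t')K(x,x')$, where $L$ and $K$ are bounded, translation invariant and characteristic.

**Lemma 4.6.** *Under Assumption 4.5, $\mathbb E\xi=0$ implies $Z\perp X$.*

**Theorem 4.7.** *Almost surely, $\Psi_n\to\|\mathbb E\xi\|$. If Assumption 4.5 holds and $H_0$ fails, this limit is positive. In that case $n\Psi_n^2\to\infty$ almost surely, and $\mathbb P(n\Psi_n^2>\gamma)\to1$ for every $\gamma$.*

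## 5 Wild Bootstrap

Let $W_1,W_2,\dots$ be independent uniform signs, independent of the data, and let $\mathbb E_W$ integrate over them alone. The bootstrap statistic of [7] is
$$
(\Psi_n^W)^2=\frac1{n^2}\sum_{i,j}W_iW_j\langle\hat\xi_i,\hat\xi_j\rangle=\Big\|\frac1n\sum_iW_i\hat\xi_i\Big\|^2 .
$$
The test rejects when $n\Psi_n^2$ exceeds $Q_{n,M}^W$, the empirical $(1-\alpha)$-quantile of $M$ replicates of $n(\Psi_n^W)^2$ computed with independent sets of signs.

**Theorem 5.1.** *For almost every data sequence, $n(\Psi_n^W)^2$ converges in distribution to $\mathcal L$, whether or not $H_0$ holds. Moreover,*
$$
\big|\mathbb E_We^{-s^2n(\Psi_n^W)^2/2}-\varphi(s)\big|\le\frac{s^2\delta_n}2+\frac{13s^3}{\sqrt n},\qquad s\ge0.\tag{3}
$$

The remainder in the bootstrap approximation of [7, Lemma 5.1] is controlled only in probability. Lemma 4.3 supplies the almost sure control that this statement requires.

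**Theorem 5.2.** *Suppose that Assumption 4.5 holds and $H_0$ fails. Then $\mathbb P(n\Psi_n^2>Q^W_{n,M})\to1$ for every $\alpha\in(0,1)$ and every fixed $M$.*

Theorems 4.4, 4.7, 5.1 and 5.2 contain the four parts of the result of [7]. The level guarantee in [7] is pointwise in the null distribution. Since the constants in (2) and (3) are absolute, we also obtain a uniform one.

**Corollary 5.3.** *Fix $\varepsilon>0$ and $1\le k\le M$, and reject when $n\Psi_n^2$ exceeds the $k$-th smallest replicate. The rejection probability tends to $1-k/(M+1)$, uniformly over null distributions with $\max_l\lambda_l\ge\varepsilon$.*

## 6 Conclusions

The limit theory of the kernel log-rank test rests on two facts about risk sets. Under the null hypothesis, a failure falls uniformly on those at risk. Under any hypothesis, those still at risk after a given exit form an independent sample of known size. A Gaussian weight turns these facts into the limit law of the statistic and of its bootstrap version at once. Apart from Lemma 4.6, the argument uses neither a product kernel nor any property of the covariate space $\mathbb R^d$.

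## A Preliminary results

We use three textbook facts.

**Gaussian identities.** For $u,v\in\mathcal G$,
$$
\mathbb E'e^{\mathrm iu}=e^{-\|u\|^2/2},\qquad
\mathbb E'|u|^3=\sqrt{8/\pi}\,\|u\|^3,\qquad
\operatorname{Cov}'(u^2,v^2)=2\langle u,v\rangle^2 .
$$
In particular, $\|u^2\|=\sqrt3\,\|u\|^2$.

**Spectral theorem.** Let $q$ be a non-negative quadratic form on a Hilbert space, whose sum over every finite orthonormal family is at most $c$. Then $q(v)=\sum_l\lambda_l\langle e_l,v\rangle^2$ for an at most countable orthonormal family $(e_l)$, with $\lambda_l\ge0$ and $\sum_l\lambda_l\le c$.

**Continuity theorem.** Probability laws on $\mathbb R_+^m$ converge weakly to a given law if and only if their Laplace transforms converge pointwise to its Laplace transform [11, Theorem 5.3].

*Remark on measurability.* The inner products of our Gaussian vectors, with each other and with fixed vectors, are measurable functions of the data because $\mathfrak K$ is measurable. A Gaussian law depends measurably on its covariances, so every $\mathbb E'$-expectation below is measurable too. In iterated expectations we always apply $\mathbb E'$ first. Thus neither measurable paths of $G$ nor separability of $\mathcal H$ is needed.

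## B Auxiliary results

None of these lemmas involves censoring. They are used in Lemmas 4.3, 4.2 and 4.6 respectively, and are proved in Appendix D.

**Lemma B.1.** *Let the vectors $u_1,\dots,u_m$ be functions of $m$ independent random variables, one for each, with $\mathbb Eu_j=0$ and $\|u_j\|\le b$. Then $\big(\mathbb E\|\sum_ju_j\|^4\big)^{1/4}\le\frac32b\sqrt m$.*

**Lemma B.2.** *Let $x_1,\dots,x_n\in\mathbb R$ and $v\ge0$. For $0\le r\le n$ put*
$$
v_r=(v-x_1^2-\dots-x_r^2)_+,\qquad f_r=\exp\{\mathrm i(x_1+\dots+x_r)-v_r/2\}.
$$
*Then*
$$
\Big|e^{\mathrm i\sum_rx_r}-e^{-v/2}-\mathrm i\sum_{r=1}^nf_{r-1}x_r\Big|\le\frac12\Big|\sum_rx_r^2-v\Big|+\sum_r|x_r|^3 .
$$

**Lemma B.3.** *Under Assumption 4.5(b), if a finite signed measure $\nu$ satisfies $\int L(t,t')K(x,x')\,d\nu(t,x)=0$ for all $(t',x')$, then $\nu=0$.*

## C Main proofs

### C.1 Proofs of Section 3

**Proof of Proposition 3.2.** By Bessel's inequality, the spectral theorem applies to $q(v)=\mathbb E\langle\xi,v\rangle^2$ on $\mathcal G$. The resulting $e_l$ are orthonormal and jointly Gaussian, hence independent standard normal variables.

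Both $V$ and $c+\sum_l\lambda_l(e_l^2-1)$ have mean $c$ under $\mathbb P'$, and both have covariance $2q(v)$ with $v^2$ for every $v\in\mathcal G$. Their difference is therefore orthogonal to $1$ and to all these squares. It also lies in the closed span of $1$ and these squares, so it is zero. ∎

### C.2 Proofs of Section 4

**Proof of Lemma 4.1.** Let $\mathsf h_r$ consist of all the covariates, the labels $\pi(1),\dots,\pi(r-1)$, and the pairs $(T_{\pi(l)},\Delta_{\pi(l)})$ for $l\le r$. It determines $\hat\xi_{\pi(1)},\dots,\hat\xi_{\pi(r-1)}$, the set $R_r$, and the list
$$
\Delta_{\pi(r)}\big(G(T_{\pi(r)},X_i)-\bar G_n(T_{\pi(r)})\big),\qquad i\in R_r .
$$
This list sums to zero, and $\hat\xi_{\pi(r)}$ is its entry with $i=\pi(r)$. If $\Delta_{\pi(r)}=0$, every entry vanishes. It remains to show that, when $\Delta_{\pi(r)}=1$, the label $\pi(r)$ is uniform on $R_r$ given $\mathsf h_r$.

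Together, $Z\perp X$ and $Z\perp C\mid X$ give $Z\perp(C,X)$. Hence exchanging $Z_i$ and $Z_j$, with everything else fixed, preserves the law of the sample. For $i\ne j$ let
$$
E_{ij}=\{\pi(r)=i,\ \Delta_i=1,\ j\in R_r\}.
$$
On this event $Z_i<\min\{C_i,Z_j,C_j\}$ almost surely. After the exchange, $j$ fails at the moment when $i$ did, and $i$ leaves later. So the exchange maps $E_{ij}$ to $E_{ji}$, and conversely, without changing $\mathsf h_r$. It follows that $\mathbb P(E_{ij}\mid\mathsf h_r)=\mathbb P(E_{ji}\mid\mathsf h_r)$, which is the required uniformity. ∎

**Proof of Lemma 4.2.** Apply Lemma B.2 pointwise on the Gaussian probability space, with $x_r=sd_r/\sqrt n$ and $v=s^2V$. Take $\mathbb E'$ and then $\mathbb E$. For the first two terms on the left,
$$
\mathbb E'e^{\mathrm i\sum_rx_r}=\exp\Big(-\frac{s^2}{2n}\Big\|\sum_rd_r\Big\|^2\Big),\qquad \mathbb E'e^{-v/2}=\varphi(s).
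$$
For the third, note that $|f_{r-1}|\le1$ and that $f_{r-1}$ is a function of the fixed vector $V$ and of $d_1,\dots,d_{r-1}$. The linear functional $u\mapsto\mathbb E'(f_{r-1}u)$ is therefore determined by $\mathsf h_r$. Its average over a list with sum zero vanishes, so $\mathbb E\,\mathbb E'(f_{r-1}d_r)=0$. Finally,
$$
\sum_r\mathbb E'|x_r|^3\le 8\sqrt{8/\pi}\,\frac{s^3}{\sqrt n}\le\frac{13s^3}{\sqrt n}.\qquad∎
$$

**Proof of Lemma 4.3.** Fix $r$ and let $m=n-r+1$. Condition on $\pi(r)=i$, on $R_r=R$ and on $T_i=t$. Given $T_i=t$, the first two conditions say that $T_j\ge t$ for $j\in R\setminus\{i\}$ and $T_j<t$ for $j\notin R$. This constrains each individual separately. Hence the $m-1$ covariates $X_j$, $j\in R\setminus\{i\}$, are conditionally independent, each with the law of $X$ given $T\ge t$. Now
$$
\|\hat\xi_i-\xi_i\|\le\frac1m\Big(2+\Big\|\sum_{j\in R\setminus\{i\}}\big(G(t,X_j)-\bar G(t)\big)\Big\|\Big),
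$$
and the summands are centred with norm at most $2$. By Lemma B.1,
$$
\big(\mathbb E\|\hat\xi_{\pi(r)}-\xi_{\pi(r)}\|^4\big)^{1/4}\le\frac{2+3\sqrt m}m\le\frac5{\sqrt m}.
$$
Put $D_n=\frac1n\sum_i\|\hat\xi_i-\xi_i\|$. Summing over $m=1,\dots,n$ with Minkowski's inequality gives $(\mathbb ED_n^4)^{1/4}\le10/\sqrt n$.

By Cauchy–Schwarz, $\mathbb E'|\hat\xi_i^2-\xi_i^2|\le4\|\hat\xi_i-\xi_i\|$. Therefore
$$
\delta_n\le5D_n+\Big\|\frac1n\sum_i(\xi_i-\mathbb E\xi)\Big\|+\Big\|\frac1n\sum_i(\xi_i^2-V)\Big\|.
$$
Lemma B.1 applies to the two sums, with $b=4$ and $b=14\ge8\sqrt3$ respectively. Thus $(\mathbb E\delta_n^4)^{1/4}\le(50+6+21)/\sqrt n\le80/\sqrt n$. In particular $\mathbb E\sum_n\delta_n^4<\infty$, so $\delta_n\to0$ almost surely. ∎

**Proof of Theorem 4.4.** By Lemma 4.1, Lemma 4.2 applies to $d_r=\hat\xi_{\pi(r)}$. Here $\frac1n\|\sum_rd_r\|^2=n\Psi_n^2$ by (1), and $\frac1n\sum_rd_r^2=V_n$. Lemma 4.3 gives (2), and the continuity theorem gives the convergence. ∎

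**Proof of Lemma 4.6.** Let $A$ be the measure on $\{t:S_T(t)>0\}$ given by $dA(t)=\mathbb P(T\in dt,\Delta=1)/S_T(t)$. The law of $X$ given $T\ge t$ is $S_{C|x}(t)S_{Z|x}(t)\,dF_X(x)/S_T(t)$. The definition of $\xi$ therefore gives
$$
\langle\mathbb E\xi,G(t',x')\rangle=\int L(t,t')K(x,x')\,d(\nu_1-\nu_0)(t,x),
$$
where
$$
d\nu_1=S_{C|x}(t)\,dF_{Z|x}(t)\,dF_X(x),\qquad
d\nu_0=S_{C|x}(t)S_{Z|x}(t)\,dA(t)\,dF_X(x).
$$
Both measures have mass $\mathbb P(\Delta=1)$.

If $\mathbb E\xi=0$, then $\nu_1=\nu_0$ by Lemma B.3. Comparing them on the sets $[0,q]\times D$, with $q$ rational and $D$ Borel, shows that for almost every $x$,
$$
S_{C|x}\,dF_{Z|x}=S_{C|x}S_{Z|x}\,dA
$$
as measures in $t$. Wherever $S_{Z|x}>0$, Assumption 4.5(a) allows us to divide by $S_{C|x}S_{Z|x}$. Since $S_{Z|x}$ is continuous, integration gives
$$
S_{Z|x}(t)=e^{-A([0,t])}\qquad\text{whenever }S_{Z|x}(t)>0 .
$$
If $S_{Z|x}$ has a first zero $t_0$, letting $t\uparrow t_0$ shows that $A([0,t_0])=\infty$, so the identity also holds for $t\ge t_0$. Its right side does not depend on $x$. Hence $Z\perp X$. ∎

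**Proof of Theorem 4.7.** By (1) and Lemma 4.3, $\big|\Psi_n-\|\mathbb E\xi\|\big|\le\delta_n\to0$ almost surely. Under Assumption 4.5 and the alternative, $\|\mathbb E\xi\|>0$ by Lemma 4.6. ∎

### C.3 Proofs of Section 5

**Proof of Theorem 5.1.** Fix the data. The vectors $d_r=W_r\hat\xi_r$ are balanced, with history $(W_1,\dots,W_{r-1})$ and list $(\hat\xi_r,-\hat\xi_r)$. Since $W_r^2=1$, we again have $\frac1n\sum_rd_r^2=V_n$. Lemma 4.2 gives (3). For every data sequence with $\delta_n\to0$, the right side of (3) tends to zero for all $s$. Lemma 4.3 and the continuity theorem finish the proof. ∎

**Proof of Theorem 5.2.** Each replicate is non-negative and has conditional mean $\frac1n\sum_i\|\hat\xi_i\|^2\le4$. The quantile is at most the sum of the replicates, so $\mathbb EQ^W_{n,M}\le4M$. Thus $Q^W_{n,M}/n\to0$ in probability, whereas $\Psi_n^2$ has a positive limit by Theorem 4.7. ∎

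**Proof of Corollary 5.3.** Choose an admissible null distribution for each $n$. It suffices to show that every subsequence has a further subsequence along which the rejection probability has the stated limit.

Let $\lambda_1\in[\varepsilon,4]$ be the largest coefficient in Proposition 3.2. Then $V=\lambda_1e_1^2+V'$, where $V'\ge0$ is independent of $e_1$ and has mean at most $4$. Pass to a subsequence along which $\lambda_1$ and the law of $V'$ converge. Then $\mathcal L$ converges to a law $\mathcal L_\infty$ without atoms.

The replicates are independent given the data. By (3), Lemma 4.3 and (2), the joint Laplace transform of the statistic and the $M$ replicates, at $(s_0^2/2,\dots,s_M^2/2)$, equals $\prod_j\varphi(s_j)+O(n^{-1/2})$. These $M+1$ variables therefore converge jointly to independent variables with law $\mathcal L_\infty$. In the limit there are no ties and the rank of the statistic is uniform, so the rejection probability tends to $(M+1-k)/(M+1)$. ∎

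## D Proofs of auxiliary results

**Proof of Lemma B.1.** Expand
$$
\mathbb E\Big\|\sum_ju_j\Big\|^4=\sum_{i,j,k,l}\mathbb E\big(\langle u_i,u_j\rangle\langle u_k,u_l\rangle\big).
$$
A term in which some index occurs exactly once vanishes, by integrating over that variable first. At most $3m^2$ terms remain, each at most $b^4$, and $3^{1/4}\le\frac32$. ∎

**Proof of Lemma B.2.** For real $x$ and $0\le y\le x^2$ we have
$$
\Big|e^{\mathrm ix}-1-\mathrm ix+\frac{x^2}2\Big|\le\frac{|x|^3}6,\qquad
\Big|e^{-y/2}-1+\frac y2\Big|\le\min\Big\{\frac y2,\frac{y^2}8\Big\}\le\frac{|x|^3}4,\qquad
\big|x(e^{-y/2}-1)\big|\le\frac{|x|^3}2 .
$$
Together these give
$$
\big|e^{\mathrm ix}-(1+\mathrm ix)e^{-y/2}\big|\le\tfrac12(x^2-y)+|x|^3 .
$$
Put $y_r=v_{r-1}-v_r\in[0,x_r^2]$. Then
$$
|f_r-f_{r-1}-\mathrm if_{r-1}x_r|=e^{-v_r/2}\big|e^{\mathrm ix_r}-(1+\mathrm ix_r)e^{-y_r/2}\big|\le\tfrac12(x_r^2-y_r)+|x_r|^3 .
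$$
With $q=\sum_rx_r^2$ we have $\sum_r(x_r^2-y_r)=q-v+v_n=(q-v)_+$. Summing over $r$ gives
$$
\Big|f_n-e^{-v/2}-\mathrm i\sum_rf_{r-1}x_r\Big|\le\tfrac12(q-v)_++\sum_r|x_r|^3 .
$$
Finally, $|e^{\mathrm i\sum_rx_r}-f_n|=1-e^{-v_n/2}\le\frac12(v-q)_+$. Adding the last two bounds proves the lemma. ∎

**Proof of Lemma B.3.** We first show that a finite signed measure $\rho$ whose embedding under $K$ is zero must vanish. The squared RKHS norm of the embedding is $\iint K\,d\rho\,d\rho$, so every translate $\rho_a$ also has zero embedding. The measure $\rho-\rho_a$ has total mass zero, so it is a multiple of a difference of two probability measures. Since $K$ is characteristic, $\rho=\rho_a$. For bounded $B$, letting $|a|\to\infty$ gives $\rho(B)=\rho_a(B)\to0$. Hence $\rho=0$. The same argument applies to $L$, with $a\ge0$.

Now fix $x'$. The signed measure $B\mapsto\int_{B\times\mathbb R^d}K(x,x')\,d\nu(t,x)$ has zero embedding under $L$, so it vanishes. Since this holds for every $x'$, for each fixed $B$ the signed measure $D\mapsto\nu(B\times D)$ has zero embedding under $K$, and it vanishes too. Thus $\nu$ is zero on all rectangles, and $\nu=0$. ∎
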